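# A sharp training threshold for deep projective priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recovery guarantees for generalized projected gradient descent (GPGD) require a learned projection to behave well at every input, whereas training controls it only on average. We determine how small the average error must be to guarantee recovery for all measurement operators with a small restricted isometry constant. Consider a model of dimension $d$, a sampling rate $p=m/n$, a network that fails a simple orthogonality test with probability $e^{-ad/2}$, and an algorithm that calls it about $e^{bd/2}$ times. We prove that the threshold is
$$\sqrt b+\sqrt{pa}=\sqrt{1-p}.$$
Above this curve, a smoothed GPGD converges linearly and stably, for every model. Below it, no training distribution chosen without knowledge of the operator, combined with any algorithm, can guarantee a better result than plain back-projection. For subexponentially many calls, the critical failure probability is therefore $\exp(-(n/m-1)d/2)$. Data corrupted at geometrically decreasing noise levels form an optimal training distribution, and pure noise does not. The same critical probability holds for the denoisers of diffusion models.

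## 1. Introduction

We want to estimate an image $\hat x\in\mathbb R^n$ from $m<n$ noisy measurements
$$y=A\hat x+e, \tag{1.1}$$
knowing that $\hat x$ lies in a low-dimensional model $\Sigma$. A *deep projective prior* is a network $P:\mathbb R^n\to\Sigma$, for example an autoencoder whose decoder has range $\Sigma$. GPGD alternates $P$ with the gradient step $x\mapsto x+\gamma A^T(y-Ax)$. Its appeal is that $P$ is trained once, without reference to $A$.

GPGD converges linearly if $\delta\beta<1$ [21], where $\delta$ and $\beta$ satisfy
$$\|(I-\gamma A^TA)v\|\le\delta\|v\|\quad(v\in\Sigma-\Sigma),\qquad \|P(z)-x\|\le\beta\|z-x\|\quad(x\in\Sigma,\ z\in\mathbb R^n).$$
The orthogonal projection $P_\Sigma^\perp$ has restricted Lipschitz constant $\beta\le2$. Joundi, Traonmilin and Newson [13] therefore proposed to train $P$ towards $P_\Sigma^\perp$. Their stochastic orthogonal regularization (SOR) penalizes the absolute cosine $\psi_P(z)$ between $P(z)$ and $z-P(z)$ on pure noise images.

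Their bound on $\beta$ involves the supremum of $\psi_P$ and a second supremum $\Phi_P$, which depends on the unknown $P_\Sigma^\perp$. They leave open how to control $\Phi_P$, and which distribution of $z$ is optimal. Both questions are part of a more basic one: *when can a loss evaluated on random inputs guarantee recovery for every well-conditioned operator?* This paper answers it, with the exact exponents.

### 1.1. Contributions

In Section 2, we introduce a test that can be evaluated without knowing $P_\Sigma^\perp$. We show that a failure probability $e^{-ad/2}$ guarantees stable linear recovery, with $O(e^{bd/2})$ network calls per iteration, when $\sqrt b+\sqrt{pa}>\sqrt{1-p}$ (Theorem 2.4). We assume no regularity of $P$, and $\Sigma$ need not be homogeneous or proximinal.

In Section 3, we prove the converse for all training distributions and all algorithms (Theorem 3.1). It holds even for networks with zero autoencoder loss and zero SOR loss. We deduce that the best restricted Lipschitz constant that sampling can certify is of order $\sqrt{1+1/a}$. We also show that distributions independent of the data do not suffice for any $a$.

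In Section 4, we prove that the critical exponent $a=n/m-1$ also governs recovery with approximate posterior-mean denoisers.

### 1.2. Related work

Linear convergence with exact or approximate projections is proved in [4, 10, 20, 21, 13, 12]. These results assume that the projection is accurate at all inputs, or at all iterates. Guarantees for diffusion priors are given in [16] for uniform distributions on convex sets and for low-rank Gaussian mixtures, and in [15] for Bernoulli–Gaussian priors.

Average accuracy is known to be enough in two settings. For a Gaussian matrix drawn independently of a Lipschitz denoiser, approximate message passing is governed by the mean squared denoising error [3]. For log-concave priors, or locally log-concave priors with a warm start, $L^4$-accurate scores allow posterior sampling [22]. In general, posterior sampling is hard under cryptographic assumptions [11]. We treat arbitrary models and ask for a guarantee that is uniform in the operator, as in [13]. Our lower bound is unconditional in the query model, and concerns problems that would be easy with an exact projection.

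We borrow several ideas. Adding noise before calling the prior is used in [14, 19]. Transferring a bound to a shifted Gaussian is the principle of randomized smoothing [7], and the inequality we use for this is standard [17]. Our averaging argument follows Gilbert's algorithm [9].

Finally, our curve coincides with the time–space trade-off for $c$-approximate near neighbor search in [1], on setting $\sqrt p=1-c^{-2}$ (see also [18]). Both come from intersections of spherical caps, and we use the same random point sets as hard instances. Those results concern data structures for finite sets. To our knowledge, no sharp threshold was known for the accuracy of a learned prior.

## 2. Orthogonality tests and linear convergence of smoothed GPGD

Proofs are deferred to the appendices. Norms are Euclidean, maps are measurable, and $g$ denotes a standard Gaussian vector in $\mathbb R^n$.

### 2.1. Definitions

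A *generalized projection* onto $\Sigma$ is any map $P:\mathbb R^n\to\Sigma$. It may use fresh randomness at each call.

**Definition 2.1 (Dimension).** For $c\in\mathbb R^n$, let
$$\Gamma_c(g)=\sup_{u\in\Sigma\setminus\{c\}}\frac{|\langle g,u-c\rangle|}{\|u-c\|}.$$
The model $\Sigma$ has *dimension at most $d$* if $\mathbb E\,\Gamma_c(g)\le\sqrt d$ for all $c$.

If $\Sigma$ is covered by $N$ affine subspaces of dimension $d_0$, one can take
$$\sqrt d=\sqrt{d_0+1}+\sqrt{2\log N}. \tag{2.1}$$
For a ReLU decoder with latent dimension $d_0$, depth $H$ and width $W$, counting linear regions as in [5] gives $d=O(d_0H\log W)$.

**Definition 2.2 (Restricted isometry).** Let $p\in(0,1)$. The operator $A$ is *$(p,\varepsilon)$-isometric* on $\Sigma$ if $AA^T=I$ and
$$(1-\varepsilon)p\|v\|^2\le\|Av\|^2\le(1+\varepsilon)p\|v\|^2\qquad\text{for all }v\in\Sigma-\Sigma.$$

This is the usual restricted isometry property for an operator with orthonormal rows. Typically $p=m/n$.

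Fix $\varepsilon\in(0,1/100]$, $a\ge9\varepsilon^2$ and an integer $K\ge1$. Let $x_0\in\Sigma$, and let $\mu$ be a data distribution on $\Sigma\cap B(x_0,r_0)$, where the ball is closed. Set
$$r_k=r_0(1+\varepsilon)^{-k},\qquad \sigma_k=r_k/\sqrt d,\qquad \tau=e^{-\varepsilon^2d/2}.$$

**Definition 2.3 (Orthogonality test).** For $x\in\Sigma$ and $z=x+\sigma_kg$, the network *passes the test* if
$$\|z-P(z)\|^2\le\|z-x\|^2+\varepsilon r_k^2. \tag{2.2}$$
Let $\ell_k(x)$ be the probability that it fails. The *training error* is
$$\mathcal R(P)=\frac1K\sum_{k=0}^{K-1}\mathbb E_{x\sim\mu}\,\ell_k(x).$$
The *certified set* $X_P$ consists of the $x\in\Sigma\cap B(x_0,r_0)$ with $\ell_k(x)\le e^{-(\sqrt a-\varepsilon)^2d/2}$ for all $k<K$.

The test only involves a clean image and a noisy copy, and $P_\Sigma^\perp$ always passes it. For gradient training, the indicator of failure is bounded by the hinge loss $(\|z-P(z)\|^2-\|z-x\|^2)_+/(\varepsilon r_k^2)$.

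SOR is a test of the same kind, because
$$\psi_P(z)^2\,\|z-P(z)\|^2=\|z-P(z)\|^2-\min_{t\in\mathbb R}\|z-tP(z)\|^2 .$$
It compares $P(z)$ only with its own multiples, so it cannot detect that $P$ chose the wrong direction. The test (2.2) compares $P(z)$ with a data point.

### 2.2. From the training error to linear recovery

Let $b\ge0$, $s=\lceil\varepsilon^{-2}\rceil$ and $B=\lceil e^{bd/2}\rceil$. Starting from $x_0$, *smoothed GPGD* computes, for $k<K$,
$$z_k=x_k+\gamma A^T(y-Ax_k),\qquad u_{k,j}=P(z_k+\sigma_kg_{k,j}),\quad j=1,\dots,sB, \tag{2.3}$$
with independent standard Gaussian vectors $g_{k,j}$. It then combines the outputs.

- If $b=0$, $x_{k+1}$ is the mean of the $u_{k,j}$.
- If $b>0$, $x_{k+1}$ minimizes $\|Ax-y\|$ over the convex hull of the outputs with $\|Au_{k,j}-y\|\le4\sqrt p\,r_k$. If there is no such output, $x_{k+1}=x_k$.

**Theorem 2.4 (Uniform stable linear recovery).** *Let $P$ be a generalized projection onto a model $\Sigma$ of dimension at most $d$. Put $\Lambda=\big((1-p)(1+125\varepsilon)^2+75\varepsilon\big)^{1/2}$ and suppose that*
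$$\sqrt b+\sqrt{pa}\ge\Lambda+5\varepsilon. \tag{2.4}$$
*Use the step size $\gamma=\theta+(1-\theta)/p$, where $\theta=\max\{0,\,1-\sqrt p(\sqrt a-3\varepsilon)/\Lambda\}$.*

1. *If $\mathcal R(P)\le e^{-ad/2}$, then $\mu(X_P)\ge1-K\tau$.*
2. *Let $\hat x\in X_P$, let $A$ be any $(p,\varepsilon)$-isometric operator, and let $e$ be arbitrary. With probability at least $1-8Ks\tau$ over the randomness of the iterations,*
$$\|x_k-\hat x\|\le3r_0(1+\varepsilon)^{-k}\qquad\text{for all }k\le K\text{ such that }\|e\|\le p\varepsilon r_k .$$

As $\varepsilon\to0$, the right side of (2.4) tends to $\sqrt{1-p}$. The theorem thus covers every $a>0$ and $b\ge0$ with $\sqrt b+\sqrt{pa}>\sqrt{1-p}$, with $\varepsilon$ depending only on $(a,b,p)$. Stopping at the last admissible $k$ gives an error $O(r_K+\|e\|/(p\varepsilon))$.

For $b=0$, the algorithm is GPGD with step size $1/p$, in which $P$ is averaged over a constant number of noisy inputs. For example, $\varepsilon=1/100$ and $a=7/p$ satisfy (2.4).

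The sampling rate may be arbitrarily small. In comparison, a $(p,\varepsilon)$-isometric operator has $\delta^2\ge1-(1+\varepsilon)p$ for every step size. The condition $\delta\beta<1$ with $\beta=2$ therefore requires $(1+\varepsilon)p>3/4$.

Although the training error must be exponentially small, few images are needed. Only the synthetic noise is sampled exponentially often.

**Corollary 2.5 (Finite training sets).** *Consider at most $2^Q$ deterministic networks, each mapping into its own model of dimension at most $d$ and diameter at most $r_0$. Draw $J$ independent images $x^\circ_j$ from any distribution. For each $j$ and each $k<K$, run the test at $x=P(x^\circ_j)$ with $\lceil e^{ad/2}\rceil$ independent noise vectors. Let $\alpha\in(0,1)$.*

*With probability at least $1-2^Qe^{-\alpha J/2}$, every network that passes all the tests satisfies $\mathbb P(P(x^\circ)\in X_P)\ge1-\alpha$ for a new image $x^\circ$.*

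Theorem 2.4 then applies to $\hat x=P(x^\circ)$, with the model error $A(x^\circ-P(x^\circ))$ included in $e$.

### 2.3. Restricted Lipschitz constants of tested projections

The test also controls the constant that SOR was designed to lower, with no hypothesis on $\Phi_P$. Let $\widetilde P(z)$ be the point closest to $z$ among $x_0$ and the outputs $P(z+\sigma_kg_k)$, $k<K$.

**Theorem 2.6.** *Let $P$ be a generalized projection onto a model of dimension at most $d$, and suppose $\sqrt a\ge10\varepsilon$. For every $x\in X_P$ and every $z\in\mathbb R^n$, with probability at least $1-3\tau$,*
$$\|\widetilde P(z)-x\|\le\Big(2+\frac3{\sqrt a}\Big)\|z-x\|+3r_{K-1}.$$

## 3. Optimality of the threshold and of the training distribution

In this section $n\to\infty$ and $m=\lfloor pn\rfloor$, with $d/\log n\to\infty$ and $d/n\to0$. "With high probability" means with probability tending to one. An *algorithm* receives $A$ and $y$ and may call the network at adaptively chosen points. It may be randomized, and its running time is not restricted.

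### 3.1. A matching lower bound

Let $N=\lfloor\exp((\sqrt d-2)^2/2)\rfloor$, and let $\omega_1,\dots,\omega_N$ be independent uniform unit vectors. Let $\mu$ be uniform on these vectors and $\Sigma=\bigcup_i\mathbb R\omega_i$. By (2.1), $\Sigma$ has dimension at most $d$. Independently, let $A$ be uniform among $m\times n$ matrices with orthonormal rows.

**Theorem 3.1 (No guarantee below the curve).** *Fix $a>0$ and $b\ge0$ with $\sqrt b+\sqrt{pa}<\sqrt{1-p}$. There is a generalized projection $P$ onto $\Sigma$, depending on $A$ and the $\omega_i$, with the following properties.*

1. *$P$ is homogeneous, and $\langle P(z),z-P(z)\rangle=0$ for all $z$. With high probability, $P$ is the identity on $\Sigma$ and $A$ is $(p,o(1))$-isometric on $\Sigma$.*
2. *Let $\nu$ be any distribution on $\mathbb R^n$, which may depend on the $\omega_i$ but not on $A$. With high probability, $\nu(P\ne P_\Sigma^\perp)\le e^{-ad/2}$. Likewise, an adaptive procedure that knows the $\omega_i$ but not $A$, and evaluates $P$ at most $e^{ad/2}$ times, sees only values of $P_\Sigma^\perp$ with high probability.*
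3. *Let $\hat x\sim\mu$ and $y=A\hat x$. Let $\tilde x$ be the output of any algorithm making at most $e^{bd/2}$ calls to $P$. With high probability,*
$$\|\tilde x-\hat x\|\ge\sqrt{1-p}-o(1),\qquad\text{and}\qquad \|\tilde x-\hat x\|\ge1-o(1)\ \text{ if }\tilde x\in\Sigma .$$

The back-projection $A^Ty$, which ignores the prior, has error $\sqrt{1-p}+o(1)$. So this network is useless for recovery. Yet it has zero autoencoder loss and zero SOR loss, and item 2 gives $\mathcal R(P)\le e^{-ad/2}$. No other loss helps, since with high probability the sampled values are exactly those of $P_\Sigma^\perp$.

Because the inequality on $b$ is strict, item 3 tolerates a further factor $e^{o(d)}$ in the number of calls. Theorems 2.4 and 3.1 therefore match, and the distribution of Definition 2.3 attains the best possible exponent.

Theorem 2.6 is sharp up to a constant factor. Take $p<1/(1+a)$ and the input $z=A^Ty$. Any procedure that returns a point of $\Sigma$ after $e^{o(d)}$ calls multiplies the distance to $\hat x$ by at least $(1-p)^{-1/2}-o(1)$. As $p\uparrow1/(1+a)$, this factor tends to $\sqrt{1+1/a}$.

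### 3.2. Pure noise is not optimal

The next result applies in particular to the uniform distribution on $[0,1]^n$ used in SOR.

**Proposition 3.2.** *Fix any $a>0$. For each $n$, fix a distribution $\nu$ and an $m\times n$ matrix $A$ with orthonormal rows. There are a random homogeneous model $\Sigma$ of dimension at most $d$, a unit vector $\hat x\in\Sigma$ and a generalized projection $P$ such that:*

1. *item 1 of Theorem 3.1 holds, and $\nu(P\neq P_\Sigma^\perp)\le e^{-ad/2}$ with high probability;*
2. *given $y=A\hat x$, every algorithm making finitely many calls has error at least $e^{-3a}\sqrt{1-p}-o(1)$ with high probability.*

With pure noise, no fixed exponent $a$ guarantees arbitrarily accurate recovery. With noisy data, every $a>1/p-1$ does so with a constant number of calls per iteration.

## 4. The threshold for diffusion denoisers

A diffusion model approximates the posterior means $D_\sigma(z)=\mathbb E[x\mid x+\sigma g=z]$, where $x\sim\mu$. These do not take values in $\Sigma$. For learned, possibly randomized, denoisers $\widetilde D_\sigma$, we replace (2.2) by the test
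$$\|\widetilde D_{\sigma_k}(z)-D_{\sigma_k}(z)\|\le p\varepsilon r_k/8. \tag{4.1}$$
The training error and the certified set are defined as before.

**Theorem 4.1.**

1. *Let $\mu$ be uniform on a set $\Sigma$ of at most $\exp((\sqrt d-2)^2/2)$ points, where $d\ge\frac2\varepsilon\log\frac{96}{p\varepsilon}$. Then Theorem 2.4 with $b=0$ holds for the test (4.1), with $\widetilde D_{\sigma_k}$ in place of $P$ in (2.3) and with the noise condition $\|e\|\le p\varepsilon r_k/2$.*
2. *Let $0<a<1/p-1$, and take $\mu$ and $A$ as in Section 3.1. There are $c>0$ and randomized denoisers $\widetilde D_\sigma$ with two properties. First, under any distribution of pairs $(z,\sigma)$ with $z\ne0$ that does not depend on $A$, with high probability the event $\|\widetilde D_\sigma(z)-D_\sigma(z)\|>e^{-cd}$ has probability at most $e^{-ad/2}$. Second, every algorithm making $e^{o(d)}$ calls has error at least $\sqrt{1-p}-o(1)$ with high probability.*

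For a prior with $N$ equally likely images, the critical failure probability is thus $N^{-(n/m-1)}$. In item 2, the mean squared distance to the exact denoiser is $e^{-\Omega(d)}$. Even an exponentially small score-matching error does not, by itself, give a uniform guarantee.

## 5. Discussions and limitations

- The lower bounds describe what sampled values of a network can certify. They do not say that gradient training finds a bad network. They do not cover guarantees enforced by the architecture, training that knows $A$, or an operator drawn independently of the network.
- The hard operators are rotation invariant, and the hard model has exponentially many components. Narrower classes, such as inpainting masks, may have a smaller threshold.
- The exponents are sharp, but the other constants are not optimized and the probability bounds require large $d$. We do not treat points on the curve, or the case $b>0$ for diffusion denoisers. We report no experiments.

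## 6. Conclusion

A stochastic orthogonality loss can certify linear recovery for every nearly isometric operator, at any sampling rate. For this, the output of the network should be compared with clean data, on noisy inputs at all scales. The accuracy required is given exactly by the curve $\sqrt b+\sqrt{pa}=\sqrt{1-p}$. A uniform guarantee at polynomial cost must therefore use more than sampled values of the prior, such as its architecture or knowledge of the operators.

## References

[1] A. Andoni, T. Laarhoven, I. Razenshteyn, E. Waingarten, *Optimal hashing-based time-space trade-offs for approximate near neighbors*, SODA, 2017.

[2] K. Ball, *An elementary introduction to modern convex geometry*, in Flavors of Geometry, 1997.

[3] R. Berthier, A. Montanari, P.-M. Nguyen, *State evolution for approximate message passing with non-separable functions*, Inf. Inference, 9 (2020).

[4] T. Blumensath, *Sampling and reconstructing signals from a union of linear subspaces*, IEEE Trans. Inform. Theory, 57 (2011).

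[5] A. Bora, A. Jalal, E. Price, A. G. Dimakis, *Compressed sensing using generative models*, ICML, 2017.

[6] S. Boucheron, G. Lugosi, P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[7] J. Cohen, E. Rosenfeld, J. Z. Kolter, *Certified adversarial robustness via randomized smoothing*, ICML, 2019.

[8] S. Dasgupta, A. Gupta, *An elementary proof of a theorem of Johnson and Lindenstrauss*, Random Structures Algorithms, 22 (2003).

[9] E. G. Gilbert, *An iterative procedure for computing the minimum of a quadratic form on a convex set*, SIAM J. Control, 4 (1966).

[10] M. Golbabaee, M. E. Davies, *Inexact gradient projection and fast data driven compressed sensing*, IEEE Trans. Inform. Theory, 64 (2018).

[11] S. Gupta, A. Jalal, A. Parulekar, E. Price, Z. Xun, *Diffusion posterior sampling is computationally intractable*, ICML, 2024.

[12] A. Joundi, Y. Traonmilin, J.-F. Aujol, *From sparse recovery to plug-and-play priors, understanding trade-offs for stable recovery with generalized projected gradient descent*, arXiv:2512.07397.

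[13] A. Joundi, Y. Traonmilin, A. Newson, *Stochastic orthogonal regularization for deep projective priors*, arXiv:2505.13078.

[14] Z. Kadkhodaie, E. Simoncelli, *Stochastic solutions for linear inverse problems using the prior implicit in a denoiser*, NeurIPS, 2021.

[15] I. Lee, X. Xu, Y. Chi, *Diffusion models are provably efficient priors for sparse recovery*, arXiv:2611.24602.

[16] O. Leong, Y. Traonmilin, *A recovery theory for diffusion priors: deterministic analysis of the implicit prior algorithm*, arXiv:2509.20511.

[17] I. Mironov, *Rényi differential privacy*, IEEE CSF, 2017.

[18] R. Panigrahy, *Entropy based nearest neighbor search in high dimensions*, SODA, 2006.

[19] M. Renaud, J. Prost, A. Leclaire, N. Papadakis, *Plug-and-play image restoration with stochastic denoising regularization*, ICML, 2024.

[20] V. Shah, C. Hegde, *Solving linear inverse problems using GAN priors: an algorithm with provable guarantees*, ICASSP, 2018.

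[21] Y. Traonmilin, J.-F. Aujol, A. Guennec, *Towards optimal algorithms for the recovery of low-dimensional models with linear rates*, arXiv:2410.06607.

[22] Z. Xun, S. Gupta, E. Price, *Posterior sampling by combining diffusion models with annealed Langevin dynamics*, NeurIPS, 2025.

## Appendix A. Preliminary results

We use three standard facts.

- **(F1)** If $F$ is 1-Lipschitz, then $\mathbb Ee^{\lambda(F(g)-\mathbb EF)}\le e^{\lambda^2/2}$ and $\mathbb P(F(g)>\mathbb EF+t)\le e^{-t^2/2}$ for $t>0$ [6, Theorems 5.5 and 5.6].
- **(F2)** If $\omega$ is uniform on the unit sphere of $\mathbb R^l$ and $\|z\|=1$, then $\mathbb P(\langle z,\omega\rangle\ge t)\le e^{-lt^2/2}$ for $t>0$ [2, Lemma 2.2].
- **(F3)** If $\Pi$ is a uniformly random orthogonal projector of rank $m$, $\|z\|=1$ and $0<t<1$, then $\mathbb P(|\|\Pi z\|^2-\frac mn|>t\frac mn)\le2e^{-c_0t^2m}$ for an absolute constant $c_0>0$ [8]. By a $1/4$-net, the deviation is at most $2t\frac mn$ on the whole unit sphere of a fixed $l$-dimensional subspace, except with probability $2\cdot9^le^{-c_0t^2m}$.

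To obtain (2.1), note that $\Sigma-c$ lies in $N$ linear subspaces of dimension at most $d_0+1$. The norms of the projections of $g$ onto them are 1-Lipschitz, with mean at most $\sqrt{d_0+1}$. By (F1), their maximum has mean at most $\sqrt{d_0+1}+\sqrt{2\log N}$.

**Lemma A.1 (Gaussian shift).** *Let $\varphi:\mathbb R^n\to[0,1]$ satisfy $\mathbb E\varphi(g)\le e^{-\alpha^2/2}$. If $\|t\|\le\alpha$, then $\mathbb E\varphi(g+t)\le e^{-(\alpha-\|t\|)^2/2}$.*

*Proof.* We may assume $0<\|t\|<\alpha$. Hölder's inequality with $q=\alpha/\|t\|$ gives
$$\mathbb E\varphi(g+t)=\mathbb E\big[\varphi(g)e^{\langle t,g\rangle-\|t\|^2/2}\big]\le(\mathbb E\varphi(g))^{1-1/q}e^{(q-1)\|t\|^2/2}\le e^{-(\alpha-\|t\|)^2/2}.\qquad\square$$

From now on, $\Pi=A^TA$ and $M=\Pi/p-I$. For $\hat x\in\Sigma$, let $C(R)$ be the convex hull of $\{u-\hat x:\ u\in\Sigma,\ \|u-\hat x\|\le R\}$.

**Lemma A.2.** *If $A$ is $(p,\varepsilon)$-isometric, $v\in C(R)$ and $v'\in C(R')$, then $|\langle Mv,v'\rangle|\le\frac{3\varepsilon}2(R^2+R'^2)$.*

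*Proof.* By bilinearity we may assume $v,v'\in\Sigma-\hat x$. Then $v$, $v'$ and $v-v'$ lie in $\Sigma-\Sigma$. Polarization gives
$$2|\langle Mv,v'\rangle|\le\varepsilon(\|v\|^2+\|v'\|^2+\|v-v'\|^2)\le3\varepsilon(R^2+R'^2).\qquad\square$$

## Appendix B. Proof of Theorem 2.4 and Corollary 2.5

Item 1 follows from Markov's inequality and a union bound over $k$, because $a-(\sqrt a-\varepsilon)^2\ge\varepsilon^2$.

For item 2 we may assume $\tau<1/8$, so that $\varepsilon\sqrt d>2$. The definition of $\theta$ and (2.4) give $\theta\in[0,1]$, $\gamma\le1/p$, and
$$(1-\theta)\Lambda/\sqrt p\le\sqrt a-3\varepsilon,\qquad\quad \theta\Lambda\le\sqrt b-2\varepsilon\ \text{ if }\theta>0. \tag{B.1}$$
In particular $\theta=0$ when $b=0$. We prove by induction that
$$x_k-\hat x\in C(5r_k),\qquad\|x_k-\hat x\|\le(1+125\varepsilon)r_k. \tag{B.2}$$
This holds for $k=0$, and it implies the stated bound. Condition on the first $k$ iterations, and assume (B.2) and $\|e\|\le p\varepsilon r_k$. Write $r=r_k$, $\sigma=\sigma_k$ and $v=x_k-\hat x$.

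**Step 1: splitting the gradient step.** Since $I-\gamma\Pi=\theta(I-\Pi)-(1-\theta)M$, we have $z_k=\hat x+\zeta+\xi$, where
$$\zeta=-(1-\theta)Mv+e',\qquad\xi=\theta(I-\Pi)v,\qquad e'=\gamma A^Te.$$
The only property of $e'$ that we use is $\|e'\|\le\varepsilon r$. The small training error will absorb $\zeta$, and repeated sampling will cancel $\xi$.

From $\|\Pi v\|^2=p(\|v\|^2+\langle Mv,v\rangle)$ we obtain
$$\|(I-\Pi)v\|^2=(1-p)\|v\|^2-p\langle Mv,v\rangle,\qquad p\|Mv\|^2=(1-p)\|v\|^2+(1-2p)\langle Mv,v\rangle .$$
Lemma A.2 gives $|\langle Mv,v\rangle|\le75\varepsilon r^2$, so both quantities are at most $\Lambda^2r^2$. With (B.1),
$$\|\zeta\|/\sigma\le(\sqrt a-2\varepsilon)\sqrt d,\qquad\|\xi\|/\sigma\le\theta\Lambda\sqrt d. \tag{B.3}$$
For every $\Delta\in\Sigma-\hat x$, Lemma A.2 also gives
$$2\langle\zeta,\Delta\rangle\le3\varepsilon(25r^2+\|\Delta\|^2)+2\varepsilon r\|\Delta\|\le76\varepsilon r^2+4\varepsilon\|\Delta\|^2. \tag{B.4}$$

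**Step 2: one call without $\xi$.** Fix a unit vector $f$. Call $u\in\Sigma$ *$f$-good* if
$$\|u-\hat x\|\le3r\qquad\text{and}\qquad\langle u-\hat x,f\rangle\le(1+60\varepsilon)r .$$
Let $z=\hat x+\zeta+\sigma g$. We show that $P(z)$ is $f$-good with probability at least $1-4\tau$.

Since $\hat x\in X_P$, Lemma A.1 and (B.3) show that (2.2) holds for the pair $(\hat x,z)$, except with probability $\tau$. By (F1), except with probability $3\tau$,
$$\Gamma_{\hat x}(g)\le(1+\varepsilon)\sqrt d,\qquad\Gamma_{\hat x+rf}(g)\le(1+\varepsilon)\sqrt d,\qquad\langle g,f\rangle\le\varepsilon\sqrt d. \tag{B.5}$$
Assume these events, and put $\Delta=P(z)-\hat x$. Inequality (2.2) reads $\|\Delta\|^2\le2\langle\zeta+\sigma g,\Delta\rangle+\varepsilon r^2$. By (B.4),
$$(1-4\varepsilon)\|\Delta\|^2\le2\sigma\langle g,\Delta\rangle+77\varepsilon r^2. \tag{B.6}$$
With $t=\|\Delta\|/r$, the first bound in (B.5) yields $0.96t^2\le2.02t+0.77$. Hence $t\le3$, and (B.6) gives $\|\Delta\|^2\le2\sigma\langle g,\Delta\rangle+113\varepsilon r^2$.

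The other two bounds in (B.5) give
$$2\sigma\langle g,\Delta\rangle\le2(1+\varepsilon)r\|\Delta-rf\|+2\varepsilon r^2\le\|\Delta-rf\|^2+(1+\varepsilon)^2r^2+2\varepsilon r^2 .$$
We expand $\|\Delta-rf\|^2$, and the terms $\|\Delta\|^2$ cancel. What remains is $2r\langle\Delta,f\rangle\le(2+118\varepsilon)r^2$. So $P(z)$ is $f$-good.

**Step 3: one batch.** We claim that $B$ independent calls in (2.3) contain an $f$-good output, except with probability $4\tau$. If $\theta=0$, this is Step 2.

If $\theta>0$, let $\pi$ be the probability that $P(z_k+\sigma g)$ is $f$-good. Then $\pi\ge\exp(-(\|\xi\|/\sigma+2)^2/2)$. Otherwise Lemma A.1, with the shift $-\xi/\sigma$, would bound the success probability in Step 2 by $e^{-2}<1-4\tau$.

By (B.1), (B.3) and $\varepsilon\sqrt d>2$, we get $\pi\ge e^{-(\sqrt b-\varepsilon)^2d/2}$. Thus $B\pi\ge1/\tau$, and the batch fails with probability at most $e^{-1/\tau}\le\tau$.

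**Step 4: averaging.** Divide the calls into $s$ batches of size $B$. Let $S_0=0$. Given $S_i$, take $f=S_i/\|S_i\|$, or any unit vector if $S_i=0$. Select an $f$-good output $u$ from batch $i+1$, and put $S_{i+1}=S_i+u-\hat x$.

The vector $f$ depends only on earlier batches. So all selections succeed, except with probability $4s\tau$. In that case, with $r'=(1+60\varepsilon)r$,
$$\|S_{i+1}\|^2\le\|S_i\|^2+2r'\|S_i\|+9r^2\le(\|S_i\|+r')^2+9r^2 .$$
By induction, $\|S_i\|\le ir'+3r\sqrt i$. The mean $\bar x$ of the selected outputs therefore satisfies
$$\bar x-\hat x\in C(3r),\qquad\|\bar x-\hat x\|\le(1+63\varepsilon)r. \tag{B.7}$$

**Step 5: the next iterate.** If $b=0$, then $B=1$ and $x_{k+1}=\bar x$. So (B.7) gives (B.2) at $k+1$.

Let $b>0$. Each selected output has residual at most $3\sqrt{p(1+\varepsilon)}\,r+\|e\|\le4\sqrt p\,r$, so it is retained. Each retained output lies within $(4+\varepsilon)r/\sqrt{1-\varepsilon}\le5r_{k+1}$ of $\hat x$. Hence $v'=x_{k+1}-\hat x\in C(5r_{k+1})$.

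By (B.7) and Lemma A.2,
$$\|A(\bar x-\hat x)\|^2\le p\big((1+63\varepsilon)^2+27\varepsilon\big)r^2\le p(1+77\varepsilon)^2r^2 .$$
Minimality of $x_{k+1}$ gives $\|Av'\|\le\|A(\bar x-\hat x)\|+2\|e\|\le\sqrt p(1+79\varepsilon)r$. By Lemma A.2 again,
$$\|v'\|^2\le\big((1+79\varepsilon)^2+75\varepsilon\big)r^2\le(1+120\varepsilon)^2r^2\le(1+125\varepsilon)^2r_{k+1}^2 .$$
This is (B.2) at $k+1$. A union bound over the $K$ iterations finishes the proof. $\square$

*Proof of Corollary 2.5.* Fix a network with $\mathbb P(P(x^\circ)\notin X_P)>\alpha$. If $P(x^\circ_j)\notin X_P$, the test at this point fails with probability above $e^{-ad/2}$ at some scale. All the tests at that scale then pass with probability at most $1/e$. So each image exposes the network with probability at least $\alpha/2$, and it passes on all images with probability at most $e^{-\alpha J/2}$. Take a union bound over the networks. $\square$

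## Appendix C. Proof of Theorem 2.6

Let $\rho=\|z-x\|$. Every candidate $u$ satisfies $\|\widetilde P(z)-x\|\le\|u-z\|+\rho$. If $\rho>(\sqrt a-2\varepsilon)r_0$, the candidate $x_0$ gives the bound $2\rho+r_0\le(2+1.25/\sqrt a)\rho$.

Otherwise, take the largest $k<K$ with $\rho\le(\sqrt a-2\varepsilon)r_k$. Write $r=r_k$ and $\sigma=\sigma_k$. Then $r\le\max\{1.27\rho/\sqrt a,\ r_{K-1}\}$.

By Lemma A.1, (2.2) holds for the pair $(x,z+\sigma g)$, except with probability $\tau$. By (F1), $\Gamma_z(g)\le(1+\varepsilon)\sqrt d$ and $\langle g,z-x\rangle\le\varepsilon\sqrt d\rho$, except with probability $2\tau$. On these events, $u=P(z+\sigma g)$ and $R=\|u-z\|$ satisfy
$$R^2\le\rho^2+2\sigma\langle g,u-z\rangle+2\sigma\langle g,z-x\rangle+\varepsilon r^2\le2(1+\varepsilon)rR+(\rho+\sqrt\varepsilon\,r)^2 .$$
Hence $R\le\rho+2.12r$, and $\|\widetilde P(z)-x\|\le2\rho+2.12r$. The bound on $r$ concludes the proof. $\square$

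## Appendix D. Proof of Theorem 3.1

In this appendix, $\varepsilon\in(0,1/10)$ is a fixed number small enough that
$$(1-3\varepsilon)\sqrt{1-p}-\sqrt{p(a+11\varepsilon)}>(1+\varepsilon)(\sqrt b+2\varepsilon). \tag{D.1}$$

**Step 1: the network.** Let $p_i=\|\Pi\omega_i\|^2$, which lies in $(0,1)$ almost surely. Define the unit vectors
$$\kappa_i=\frac{\Pi\omega_i-p_i\omega_i}{\sqrt{p_i(1-p_i)}}\perp\omega_i,\qquad h_i=\frac{(I-\Pi)\omega_i}{\sqrt{1-p_i}}=\sqrt{1-p_i}\,\omega_i-\sqrt{p_i}\,\kappa_i. \tag{D.2}$$
For $z\ne0$, call the index $i$ *large* if $|\langle z,\omega_i\rangle|\ge(1-3\varepsilon)\sqrt{d/n}\,\|z\|$. Call it *eligible* if it is large and
$$|\langle z,\kappa_i\rangle|\le\sqrt{(a+11\varepsilon)d/n}\,\|z\|,\qquad\|(I-\Pi)z\|\le(1+\varepsilon)\sqrt{1-m/n}\,\|z\|. \tag{D.3}$$
Set $P(z)=\langle z,\omega_i\rangle\omega_i$, where $i$ maximizes $|\langle z,\omega_i\rangle|$ among the eligible indices. Set $P(z)=0$ if there is no eligible index or if $z=0$. Ties go to the smallest index, both here and in $P_\Sigma^\perp$.

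Clearly $P$ is homogeneous and $\langle P(z),z-P(z)\rangle=0$. The set $\Sigma-\Sigma$ lies in at most $N^2\le e^d$ planes. By (F3) with $t=(d/n)^{1/4}$, $A$ is $(p,o(1))$-isometric with high probability. On that event each $i$ is eligible for $z=\omega_i$, so $P$ fixes $\Sigma$. This proves item 1.

**Step 2: counting large indices.** Let $L=e^{\varepsilon d/4}$. We claim that, with high probability, every unit vector $z$ satisfies
$$L\le\#\big\{i:\ \langle z,\omega_i\rangle\ge(1-3\varepsilon)\sqrt{d/n}\big\}\le e^{5\varepsilon d}. \tag{D.4}$$

First fix $z$ as the first basis vector. Write $\omega_i=g/\|g\|$ and $t=(1-\varepsilon)\sqrt d$. The event $\{t\le g_1\le t+1,\ \sum_{j\ge2}g_j^2\le n\}$ has probability at least $\exp(-t^2/2-O(\sqrt d))$. For large $n$ it implies $\langle z,\omega_i\rangle\ge(1-2\varepsilon)\sqrt{d/n}$. So the number of indices above this level is binomial, with mean at least $e^{\varepsilon d/3}$.

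By (F2), the number of indices above the level $(1-4\varepsilon)\sqrt{d/n}$ has mean at most $e^{4\varepsilon d}$. By Chernoff's bounds, the first count is at least $L$ and the second is at most $e^{5\varepsilon d}$, except with probability $2\exp(-e^{\varepsilon d/3}/8)$.

Since $d/\log n\to\infty$, we can take a union bound over an $n^{-1/2}$-net of the sphere with at most $(3\sqrt n)^n$ points. As $n^{-1/2}\le\varepsilon\sqrt{d/n}$, this proves (D.4).

**Step 3: sampling does not see the defect.** Condition on vectors $\omega_i$ that satisfy (D.4), and fix $z\neq0$. By rotation invariance of $\Pi$, each $\kappa_i$ is uniform on the unit sphere of $\omega_i^\perp$. There are at most $2e^{5\varepsilon d}$ large indices. By (F2), and by (F3) applied to $I-\Pi$,
$$\mathbb P_A(\text{some large index is not eligible})\le4e^{5\varepsilon d}e^{-(1-1/n)(a+11\varepsilon)d/2}+e^{-\Omega(n)}=o(e^{-ad/2}), \tag{D.5}$$
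uniformly in $z$. By (D.4), the index chosen by $P_\Sigma^\perp$ is large. So $P(z)=P^\perp_\Sigma(z)$ outside the event in (D.5).

Integrating over $\nu$ and applying Markov's inequality proves the first part of item 2. For the second part, run the procedure on $P_\Sigma^\perp$. Its queries are then independent of $A$, and a union bound in (D.5) shows that $P$ gives the same answers with high probability.

**Step 4: the algorithm does not see the target.** Fix the index $i$ with $\hat x=\omega_i$. Let $\mathcal F$ be the $\sigma$-field generated by $A$, $\Pi\omega_i$, the vectors $\omega_j$ for $j\ne i$, and the randomness of the algorithm. Given $\mathcal F$, the vector $h_i$ is uniform on the unit sphere of $\ker A$. The number $p_i$ is $\mathcal F$-measurable and equals $p+o(1)$ with high probability. We work on that event.

Define $P'$ in the same way as $P$, but without the index $i$, and run the algorithm on $P'$. Its queries and its output $\tilde x$ are $\mathcal F$-measurable. If $i$ is eligible for a query $z$, then (D.1), (D.2) and (D.3) give
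$$|\langle(I-\Pi)z,h_i\rangle|=|\langle z,h_i\rangle|>(1+\varepsilon)(\sqrt b+\varepsilon)\sqrt{\frac dn}\,\|z\|\ge(\sqrt b+\varepsilon)\sqrt{\frac d{n-m}}\,\|(I-\Pi)z\| .$$
By (F2), this has conditional probability at most $2e^{-(\sqrt b+\varepsilon)^2d/2}$. So $i$ is eligible for none of the $e^{bd/2}$ queries, except with probability $2e^{-\varepsilon^2d/2}$. In that case the runs on $P'$ and on $P$ coincide.

The error $\|\tilde x-\omega_i\|$ is at least the distance from $\sqrt{1-p_i}\,h_i$ to the span of $(I-\Pi)\tilde x$. This span is $\mathcal F$-measurable, so by (F2) the distance is $\sqrt{1-p}-o(1)$ with high probability.

Finally, $\tilde x$ is almost surely not a nonzero multiple of $\omega_i$. By (F2), $\max_{j\ne i}|\langle\omega_i,\omega_j\rangle|=O(\sqrt{d/n})$ with high probability. So $\tilde x\in\Sigma$ forces $\|\tilde x-\omega_i\|\ge1-o(1)$. $\square$

## Appendix E. Proof of Proposition 3.2

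Let $l=\lfloor d/2\rfloor$, and let $(f_1,\dots,f_l,h)$ be a uniformly random orthonormal frame. Put $\eta=e^{-3a}$ and
$$V=\operatorname{span}(f_1,\dots,f_l),\qquad\hat x=\sqrt{1-\eta^2}\,f_1+\eta h,\qquad\Sigma=V\cup\mathbb R\hat x .$$
Let $P(z)=z$ on $\mathbb R\hat x$, and $P(z)=P_V^\perp(z)$ elsewhere. The dimension bound follows from (2.1) for large $d$. Item 1 of Theorem 3.1 follows from the definition of $P$ and from (F3).

The matrix $\hat x\hat x^T-f_1f_1^T$ has eigenvalues $\pm\eta$ on $\operatorname{span}(f_1,h)$. Breaking ties in favor of $V$, we see that $P(z)\ne P_\Sigma^\perp(z)$ implies
$$\sum_{j=2}^l\langle z,f_j\rangle^2<\langle z,\hat x\rangle^2-\langle z,f_1\rangle^2\le\eta\big(\langle z,f_1\rangle^2+\langle z,h\rangle^2\big).$$
For fixed $z\ne0$, the coordinates of $z$ in the frame are distributed as a positive random multiple of a standard Gaussian vector. With independent chi-square variables, the probability of this event is thus at most
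$$\mathbb P(\chi^2_{l-1}<\eta\chi^2_2)=(1+1/\eta)^{-(l-1)/2}\le e^{-3a(l-1)/2}=o(e^{-ad/2}).$$
Markov's inequality gives item 1.

Let $E=V^\perp\cap\ker A$, which has dimension at least $n-m-l$. Condition on the $f_j$, on $h-P_E^\perp h$ and on the randomness of the algorithm. This fixes $y$, and hence the whole run of the algorithm on $P_V^\perp$.

The vector $P_E^\perp h$ remains uniform on a sphere of $E$, whose radius is at least $\sqrt{1-p}-o(1)$ with high probability. Almost surely no query lies in $\mathbb R\hat x\setminus\{0\}$, so the run on $P$ is the same. As in Step 4 of Appendix D, the error is at least $(1-o(1))\eta\|P_E^\perp h\|$ with high probability. $\square$

## Appendix F. Proof of Theorem 4.1

**Item 1.** By (2.1), $\Sigma$ has dimension at most $d$. We follow Appendix B with $\theta=0$, and replace Step 2.

Let $z=\hat x+\zeta+\sigma g$ and assume (B.5). Let $\bar u$ be the posterior mean at $z$ conditioned on the $f$-good points. These include $\hat x$, so $\bar u$ is well defined. The posterior probability of $u=\hat x+\Delta$ is at most its likelihood ratio with $\hat x$,
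$$\lambda(u)=\exp\Big(\frac{2\langle\zeta+\sigma g,\Delta\rangle-\|\Delta\|^2}{2\sigma^2}\Big).$$
Therefore
$$\|D_\sigma(z)-\bar u\|\le\sum_{u\text{ not }f\text{-good}}\lambda(u)\,(\|\Delta\|+3r).$$
The sum has at most $e^{d/2}$ terms, which are of two kinds.

- Suppose $t=\|\Delta\|/r>3$. By (B.4) and (B.5), $\log\lambda(u)\le\frac d2(2.02t+0.76-0.96t^2)\le-0.3td$. These terms contribute at most $6re^{-0.4d}$ in total.
- Suppose $\|\Delta\|\le3r$ and $\langle\Delta,f\rangle>(1+60\varepsilon)r$. Then $2\langle\zeta,\Delta\rangle\le112\varepsilon r^2$ and $2\sigma\langle g,f\rangle\langle\Delta,f\rangle\le6\varepsilon r^2$. With $\Delta'=\Delta-\langle\Delta,f\rangle f$, we get
$$\lambda(u)\le e^{-d/2-\varepsilon d}Z_u,\qquad Z_u=\exp\Big(\frac{\langle g,\Delta'\rangle}\sigma-\frac{\|\Delta'\|^2}{2\sigma^2}\Big).$$
Since $\mathbb EZ_u=1$, we have $\sum_uZ_u\le e^{d/2}/\tau$, except with probability $\tau$. These terms then contribute at most $6re^{-\varepsilon d/2}$.

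Hence $\|D_\sigma(z)-\bar u\|\le12re^{-\varepsilon d/2}\le p\varepsilon r/8$. By Lemma A.1 and (B.3), the test (4.1) holds at $z$, except with probability $\tau$. So, except with probability $5\tau$, the output is within $p\varepsilon r/4$ of a point $\bar u\in\hat x+C(3r)$ with $\langle\bar u-\hat x,f\rangle\le(1+60\varepsilon)r$.

Apply Step 4 of Appendix B to the points $\bar u$. Their mean $\bar x$ satisfies (B.7), and $\|x_{k+1}-\bar x\|\le p\varepsilon r_{k+1}/2$. We carry the induction (B.2) on $\bar x$ instead of $x_{k+1}$. At the next iteration,
$$e'=A^Te/p-M(x_{k+1}-\bar x),$$
which has norm at most $\varepsilon r_{k+1}$ because $\|M\|\le1/p$. So Step 1 applies again, and the induction continues. Finally, $\|x_k-\hat x\|\le(1+126\varepsilon)r_k\le3r_k$.

**Item 2.** We use Appendix D with $b=0$. Suppose that at least $L$ eligible indices have $\langle z,\omega_j\rangle>0$. Then let $F_\sigma(z)$ be the posterior mean restricted to the indices that are either eligible or not large. In all other cases let $F_\sigma(z)=0$. Define
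$$\widetilde D_\sigma(z)=F_\sigma(z)+L^{-1/2}g',$$
with a fresh standard Gaussian vector $g'$ at each call.

Under (D.4), and outside the event in (D.5), we have $F_\sigma(z)=D_\sigma(z)$ for all $\sigma$. The added noise has norm at most $2\sqrt{n/L}\le e^{-\varepsilon d/10}$, except with probability $e^{-n/2}$. Markov's inequality gives the first property, with $c=\varepsilon/10$.

Let $\hat x=\omega_i$, and suppose that $i$ is not eligible for $z$. We claim that deleting the index $i$ changes $F_\sigma(z)$ by at most $2/L$. The deletion does not change the number of eligible indices. If $i$ is large, it is not used at all. If $i$ is not large, its weight $e^{\langle z,\omega_i\rangle/\sigma^2}$ is smaller than that of every eligible index with positive correlation. Its normalized weight is then at most $1/L$ whenever it is used, which proves the claim.

After the noise is added, the two answers are within $L^{-1/2}$ in total variation. Couple the runs with and without the index $i$, one call at a time. The run without $i$ is independent of $h_i$ given $\mathcal F$, so Step 4 of Appendix D applies to it. Over $T=e^{o(d)}$ calls, the two runs differ with probability at most
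$$T\big(2e^{-\varepsilon^2d/2}+L^{-1/2}\big)+o(1)=o(1).$$
The error bound of that step now gives the second property. $\square$
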